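\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\matr}[1]{\mathbf{#1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dt}{\Delta t}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\qu}{q_{\mathrm{unif}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A sharp lower bound for the convergence factor of linear two-level PFASST with spatial coarsening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The time-parallel method PFASST keeps its serial part cheap by coarsening in space.
We ask how fast its two-level version can converge, uniformly in the number of time steps, for a linear autonomous problem with $N$ unknowns and a fixed coarse level with $n<N$ unknowns.
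Let $1\ge|\varphi_1|\ge\dots\ge|\varphi_N|$ be the moduli of the eigenvalues of the collocation propagator.
We prove that no choice of sweeps, transfer operators and coarse operator gives a convergence factor per fine sweep below $q_*=\max_{m>n}|\varphi_1\cdots\varphi_m|^{1/(m-n)}$.
This value is attained if the local problems are solved exactly and the eigenvalues are distinct with $0<|\varphi_j|<1$.
It is then strictly smaller than the factor $|\varphi_{n+1}|$ of the spectral coarse space.
With implicit Euler sweeps, the bound is sharp to first order in the step size for asymptotically stable problems with simple spectrum.
For the one-dimensional periodic heat equation with $n=N/2$ and small $\mu=\dt/\Delta x^2$, the convergence rate cannot exceed $4\mu$ to leading order, and every smaller multiple of $\mu$ is reached on all sufficiently fine meshes.
Circulant transfer operators are limited to $2\mu$ if $4$ divides $N$.
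\end{abstract}

\section{Introduction}

Iterative parallel-in-time methods such as Parareal~\cite{LMT} and the parallel full approximation scheme in space and time (PFASST)~\cite{EM} treat many time steps concurrently and leave the serial transport of information to a coarse level.
The cost of this level limits the speedup, so it is usually given fewer spatial unknowns than the fine one.
It has long been known from space-time multigrid that such coarsening slows down convergence when the time step is small~\cite{HV}.

Bolten, Moser and Speck~\cite{BMS1} identified linear two-level PFASST as a multigrid method.
For circulant transfer operators they split its iteration matrix into blocks, each coupling one low and one high spatial frequency, and used the blocks to predict convergence.
In~\cite{BMS2} they treated the stiff and non-stiff limits, and found that with standard transfer operators the limiting symbol for infinitely many steps on a fixed interval has spectral radius at least one.
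Error bounds for the scalar test equation were derived with generating functions in~\cite{GLRS}, and tight bounds for Parareal with given propagators in~\cite{Southworth}.
These works analyze a method whose components have been chosen.
They leave open how much a better interpolation, restriction or coarse operator could achieve.

The closest results on this question concern Parareal.
Let $\varphi_1,\dots,\varphi_N$ be the eigenvalues of the fine propagator, ordered by decreasing modulus, and let the coarse level have $n<N$ unknowns.
For normal problems, Angel, G\"otschel and Ruprecht~\cite{AGR} proved that the Euclidean norm of the iteration matrix is at least $|\varphi_{n+1}|$, whatever the transfer operators are.
Gander, Ohlberger and Rave~\cite{GOR1,GOR2} showed that the spectral coarse space, spanned by the $n$ dominant eigenvectors, gives exactly this factor.
Spectral coarse spaces are also norm-optimal in algebraic multigrid under suitable assumptions~\cite{Krzysik,NR}.
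A lower bound for one iteration does not extend to several, however.
For general two-level methods, Ciaramella and Vanzan~\cite{CV} showed that the spectral coarse space need not minimize the asymptotic factor.

The goal of this work is to find the true limit for many time steps. It turns out to be
\begin{equation}\label{eq:qstar}
  q_*=\max_{n<m\le N}|\varphi_1\varphi_2\cdots\varphi_m|^{1/(m-n)} .
\end{equation}
For linear autonomous problems with $|\varphi_1|\le1$, this is a lower bound for every coarse level that is kept fixed during the iteration.
Normality is not required, and neither are bounds on the transfer operators.
For exact local solves and distinct eigenvalues with $0<|\varphi_j|<1$, we construct a coarse level that attains $q_*$, and in this case $q_*<|\varphi_{n+1}|$.
For example, if a low and a high frequency share one coarse unknown, the best factor is the \emph{product} of their damping factors, although the smoother alone supplies only that of the high frequency.
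To our knowledge, neither the lower bound nor its sharpness was known, for PFASST or for Parareal.

We proceed as follows.
Section~\ref{sec:setting} fixes the class of methods.
In Section~\ref{sec:lower} we prove the lower bound, first for a given number of time steps and then in the limit, where it also covers polynomial acceleration.
Section~\ref{sec:upper} contains the constructions, for exact local solves and, with small steps, for sweeps of spectral deferred corrections (SDC).
In Section~\ref{sec:models} we turn to the diffusion and advection problems of~\cite{BMS1}.
Section~\ref{sec:outro} gives a conclusion and an outlook.

\section{The two-level iteration}\label{sec:setting}

We use the matrix formulation of~\cite{BMS1} and leave its components free.
Unless stated otherwise, $\norm{\cdot}$ is the Euclidean norm or the matrix norm it induces. The spectral radius is denoted by $\rho$.

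\subsection{Preliminaries and Notation}

Consider $u'=\matr{A}u$, $u(0)=u_0$, with $\matr{A}\in\C^{N\times N}$, on $L$ steps of length $\dt$.
Let $\matr{Q}$ be the quadrature matrix of the $M$ Gau\ss-Radau nodes $0<\tau_1<\dots<\tau_M=1$. Its last row sums to one.
The matrix $\matr{J}=\matr{1}_M\otimes\matr{I}_N$ copies a value to all nodes, and $\Gamma=e_M^T\otimes\matr{I}_N$ extracts the value at the last node.
We put
\[
  \matr{M}=\matr{I}-\dt\,\matr{Q}\otimes\matr{A},\qquad \matr{N}=\matr{J}\Gamma,\qquad
  \matr{M}_L=\matr{I}_L\otimes\matr{M}-\matr{E}\otimes\matr{N},
\]
where $\matr{E}$ is the lower shift matrix of order $L$ and $\matr{M}$ is assumed to be invertible.
The composite collocation problem is $\matr{M}_LU=(\matr{J}u_0,0,\dots,0)^T$.
Its solution is $U=\matr{W}u_0$, where the $l$-th block of $\matr{W}$ is $\matr{M}^{-1}\matr{J}\Phi^{l-1}$ and
\[
  \Phi=\Gamma\matr{M}^{-1}\matr{J}=r(\dt\,\matr{A})
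\]
is the collocation propagator.
Here $r$ is the $(M-1,M)$ Pad\'e approximant of the exponential. It is A-stable and satisfies $r(z)=e^z+O(z^{2M})$, see~\cite{HW}.
From now on, $q_*$ is the number~\eqref{eq:qstar} formed from the eigenvalues of $\Phi$.

\subsection{Coarse levels and the iteration matrix}

A fine sweep is given by an invertible matrix $\matr{P}$ of order $MN$.
For SDC, $\matr{P}=\matr{I}-\dt\,\matr{Q}_\Delta\otimes\matr{A}$ with a lower triangular $\matr{Q}_\Delta$.
The choice $\matr{P}=\matr{M}$ solves the local problems exactly.
Of the coarse level we only record how many numbers it passes from one time step to the next.

\begin{definition}\label{def:coarse}
A \textbf{coarse level of width $n$} consists of square matrices $\tilde{\matr{P}}$ and $\tilde{\matr{N}}$ of the same order, with $\tilde{\matr{P}}$ invertible, an interpolation $\matr{T}_C^F$ and a restriction $\matr{T}_F^C$, such that
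\[
  \tilde{\matr{N}}=\tilde{\matr{J}}\tilde\Gamma\qquad\text{and}\qquad \Gamma\matr{T}_C^F=\matr{X}\tilde\Gamma
\]
for a matrix $\tilde\Gamma$ with $n$ rows and some matrices $\tilde{\matr{J}}$, $\matr{X}$.
\end{definition}

The absence of a coarse correction counts as width $0$.
The algorithm of~\cite{BMS1} has a spatial interpolation $\matr{X}\in\C^{N\times n}$, a spatial restriction $\matr{R}\in\C^{n\times N}$, a coarse operator $\tilde{\matr{A}}\in\C^{n\times n}$, and
\begin{equation}\label{eq:standard}
  \matr{T}_C^F=\matr{I}_M\otimes\matr{X},\quad \matr{T}_F^C=\matr{I}_M\otimes\matr{R},\quad
  \tilde{\matr{P}}=\matr{I}-\dt\,\matr{Q}_\Delta\otimes\tilde{\matr{A}},\quad
  \tilde{\matr{N}}=\matr{1}_Me_M^T\otimes\matr{I}_n .
\end{equation}
This level has width $n$, with $\tilde\Gamma=e_M^T\otimes\matr{I}_n$.
We call it a \textbf{Galerkin level} if $\matr{R}\matr{X}=\matr{I}_n$ and $\tilde{\matr{A}}=\matr{R}\matr{A}\matr{X}$.
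Definition~\ref{def:coarse} also covers exact coarse solves, and fewer coarse nodes with Lagrange interpolation in time if the last node is kept.

One iteration consists of a serial coarse correction and $\nu\ge1$ parallel fine sweeps.
With $\tilde{\matr{P}}_L=\matr{I}_L\otimes\tilde{\matr{P}}-\matr{E}\otimes\tilde{\matr{N}}$, the iteration matrix is
\begin{equation}\label{eq:T}
  \matr{T}_L=\bigl(\matr{I}-(\matr{I}_L\otimes\matr{P}^{-1})\matr{M}_L\bigr)^{\nu}
  \bigl(\matr{I}-(\matr{I}_L\otimes\matr{T}_C^F)\,\tilde{\matr{P}}_L^{-1}\,(\matr{I}_L\otimes\matr{T}_F^C)\,\matr{M}_L\bigr).
\end{equation}
For $\nu=1$ this is the matrix of~\cite[Theorem~1]{BMS1}.

\subsection{Convergence for many time steps}

The matrix $\matr{T}_L$ is block lower triangular and block Toeplitz.
Its spectral radius ignores the coupling of the steps and vanishes for $\matr{P}=\matr{M}$.
We therefore use the following measure.

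\begin{definition}
The \textbf{uniform convergence factor} $\qu$ is the infimum of all $q>0$ for which there is a constant $K$ with $\norm{\matr{T}_L^k}\le Kq^k$ for all $k\ge0$ and $L\ge1$.
If there is no such $q$, then $\qu=\infty$. We call $-\log\qu$ the convergence rate.
\end{definition}

Let $\matr{T}(w)$ be the symbol of $\matr{T}_L$, obtained from~\eqref{eq:T} by replacing $\matr{I}_L$ with $1$ and $\matr{E}$ with $w\in\C$.
If $\tilde{\matr{P}}-w\tilde{\matr{N}}$ is invertible for $|w|\le1$, then $\matr{T}_L^k$ is a finite section of the Toeplitz operator with the analytic symbol $\matr{T}(w)^k$. Hence, see~\cite{BS},
\begin{equation}\label{eq:symbol}
  \sup_L\norm{\matr{T}_L^k}=\max_{|w|=1}\norm{\matr{T}(w)^k}.
\end{equation}
In this case $\qu=\max_{|w|=1}\rho(\matr{T}(w))$, which is the quantity that the time-periodic analysis in~\cite{BMS1} samples at roots of unity.

\section{A lower bound for all coarse levels}\label{sec:lower}

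In this section $\matr{P}$, $\nu$ and the coarse level of width $0\le n<N$ are arbitrary.
We collect all iterates in one power series.
Information that crosses a time step on the fine level costs one sweep, and only $n$ numbers can cross for free.
This forces the large minors of the series to have a zero of high order, and a Schwarz lemma turns the zero into a lower bound.
Schwarz lemmas for spectra of matrix functions are classical, see e.g.~\cite{RW}. The facts on subharmonic functions that we need are in~\cite{Ransford}.

\subsection{The generating function of the iterates}

Start the iteration with $U^0=0$, and let $\matr{Z}_ku_0$ be the value of the $k$-th iterate at the final time.
With $\Gamma_L=e_L^T\otimes\Gamma$, its error is described by
\[
  \mathcal{E}_k=\Phi^L-\matr{Z}_k=\Gamma_L\matr{T}_L^k\matr{W}\in\C^{N\times N}.
\]
For small $\alpha\in\C$ we define
\begin{equation}\label{eq:Z}
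  \matr{Z}(\alpha)=(1-\alpha)\sum_{k\ge0}\alpha^k\matr{Z}_k=\Phi^L-(1-\alpha)\sum_{k\ge0}\alpha^k\mathcal{E}_k .
\end{equation}

\begin{lemma}\label{lem:zero}
Let $n<m\le N$ and $\matr{V}_1,\matr{V}_2\in\C^{N\times m}$. Then
\[
  \det\bigl(\matr{V}_1^*\matr{Z}(\alpha)\matr{V}_2\bigr)=O\bigl(|\alpha|^{(m-n)L/\nu}\bigr)\qquad\text{as }\alpha\to0 .
\]
\end{lemma}

\begin{proof}
On step $l$, let $\delta_l^k$ be the coarse correction computed from $U^k$.
Put $U_l^{k,0}=U_l^k+\matr{T}_C^F\delta_l^k$, and let $U_l^{k,i}$ be the result of the $i$-th fine sweep, so that $U_l^{k,\nu}=U_l^{k+1}$.
For small $a\in\C$, $1\le l\le L$ and $0\le i\le\nu$, set
\[
  \hat U_l^i=\sum_{k\ge0}a^{\nu k+i}U_l^{k,i},\qquad \hat\delta_l=\sum_{k\ge0}a^{\nu k}\delta_l^k,\qquad
  x_l^i=\Gamma\hat U_l^i,\qquad y_l=\tilde\Gamma\hat\delta_l .
\]
Since $U^0=0$, we have $\hat U_l^\nu=\sum_k a^{\nu k}U_l^k$.
The initial value enters through $y_0=0$, $x_0^\nu=u_0/(1-a^\nu)$ and $x_0^i=a^ix_0^\nu$ for $0\le i<\nu$.
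The iteration now reads
\begin{align}
  \tilde{\matr{P}}\hat\delta_l&=\tilde{\matr{J}}y_{l-1}+\matr{T}_F^C\bigl(\matr{J}x_{l-1}^\nu-\matr{M}\hat U_l^\nu\bigr),
  \qquad \hat U_l^0=\hat U_l^\nu+\matr{T}_C^F\hat\delta_l,\label{eq:gen1}\\
  \hat U_l^i&=a\Bigl(\hat U_l^{i-1}+\matr{P}^{-1}\bigl(\matr{J}x_{l-1}^{i-1}-\matr{M}\hat U_l^{i-1}\bigr)\Bigr),\qquad 1\le i\le\nu .\label{eq:gen2}
\end{align}
By Definition~\ref{def:coarse}, $x_l^0=x_l^\nu+\matr{X}y_l$, and this also holds for $l=0$.
Hence step $l$ depends on its predecessor only through $z_{l-1}$, where $z_l=(x_l^1,\dots,x_l^\nu,y_l)\in\C^{\nu N+n}$.

Write $\hat U_l=(\hat U_l^1,\dots,\hat U_l^\nu)$.
By~\eqref{eq:gen1}, $\hat\delta_l$ and $\hat U_l^0$ are linear in $\hat U_l$ and $z_{l-1}$, with coefficients independent of $a$.
Thus~\eqref{eq:gen2} has the form $\hat U_l=a(\matr{F}_1\hat U_l+\matr{F}_2z_{l-1})$ with constant matrices, and $\hat U_l=a(\matr{I}-a\matr{F}_1)^{-1}\matr{F}_2z_{l-1}$.
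It follows that
\[
  z_l=\diag(a\matr{I}_{\nu N},\matr{I}_n)\,\matr{Y}(a)\,z_{l-1}
\]
with $\matr{Y}$ holomorphic at $0$.
As $\matr{Z}(a^\nu)u_0=(1-a^\nu)x_L^\nu$, the matrix $\matr{V}_1^*\matr{Z}(a^\nu)\matr{V}_2$ is a product of matrices holomorphic at $0$, of which $L$ are equal to $\diag(a\matr{I}_{\nu N},\matr{I}_n)$.
Every minor of order $m$ of this diagonal matrix is divisible by $a^{m-n}$.
By the Cauchy--Binet formula, the determinant of the product is $O(|a|^{(m-n)L})$.
\end{proof}

Let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $\Phi^L$.
From now on, the columns of $\matr{V}_1$ and $\matr{V}_2$ are its $m$ leading left and right singular vectors.
Weyl's inequality~\cite{Weyl} gives
\begin{equation}\label{eq:weyl}
  \det\bigl(\matr{V}_1^*\Phi^L\matr{V}_2\bigr)=\sigma_1\cdots\sigma_m\ge|\varphi_1\cdots\varphi_m|^L .
\end{equation}

\subsection{A fixed number of time steps}

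The first bound holds for each $L$ and needs no stability assumption.

\begin{theorem}\label{th:finite}
Let $n<m\le N$ and $D=L(m-n)/(\nu m)$. For every $0<q<1$,
\begin{equation}\label{eq:sum}
  (q^{-2}-1)\sum_{k\ge0}q^{-2k}\norm{\mathcal{E}_k}^2\ \ge\ q^{-2D}(\sigma_1\cdots\sigma_m)^{2/m}-\sigma_1^2 .
\end{equation}
\end{theorem}

\begin{proof}
We may assume that the sum is finite and that $\sigma_m>0$.
By~\eqref{eq:Z}, $\matr{H}(\alpha)=\matr{V}_1^*\matr{Z}(\alpha)\matr{V}_2$ is then holomorphic for $|\alpha|<1/q$, and $\matr{H}(1)=\diag(\sigma_1,\dots,\sigma_m)$.
Fix $1<s<1/q$, and let $\omega$ be the harmonic measure of the circle $|\alpha|=s$ at the point $1$.
Its density with respect to normalized arc length is $(s^2-1)/|1-\alpha|^2$.

By Lemma~\ref{lem:zero}, $\det\matr{H}(\alpha)=\alpha^jg(\alpha)$ with $j\ge mD$ and $g$ holomorphic.
The function $|g|^{2/m}$ is subharmonic. With the inequality of arithmetic and geometric means we obtain
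\[
  s^{2D}(\sigma_1\cdots\sigma_m)^{2/m}\le\int|\det\matr{H}|^{2/m}\,d\omega\le\frac1m\int\norm{\matr{H}}_F^2\,d\omega ,
\]
where $\norm{\cdot}_F$ is the Frobenius norm.
The mean of $\matr{H}$ with respect to $\omega$ is $\matr{H}(1)$, and the factor $1-\alpha$ in~\eqref{eq:Z} cancels the denominator of the density.
Parseval's identity therefore yields
\begin{align*}
  \int\norm{\matr{H}}_F^2\,d\omega&=\norm{\matr{H}(1)}_F^2+\int\norm{\matr{H}-\matr{H}(1)}_F^2\,d\omega\\
  &=\norm{\matr{H}(1)}_F^2+(s^2-1)\sum_{k\ge0}s^{2k}\norm{\matr{V}_1^*\mathcal{E}_k\matr{V}_2}_F^2 .
\end{align*}
Now use $\norm{\cdot}_F^2\le m\norm{\cdot}^2$ for matrices of order $m$, and let $s\to1/q$.
\end{proof}

\begin{remark}\label{rm:constant}
Let $\norm{\Phi}\le1$, and let $m$ attain the maximum in~\eqref{eq:qstar}.
Suppose that for one value of $L$ we have $\norm{\mathcal{E}_k}\le Kq^k$ for all $k$, where $\xi=q_*^\nu/q>1$.
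Applying~\eqref{eq:sum} with $q\sqrt\xi$ in place of $q$ and using~\eqref{eq:weyl} gives
\[
  K^2\ \ge\ \frac{(1-\xi^{-1})(\xi^{D}-1)}{q^{-2}-1}.
\]
So a factor below $q_*^\nu$ requires a constant that is exponential in $L$, even if the components are tuned to this $L$.
\end{remark}

\subsection{Many time steps and polynomial acceleration}

As $L\to\infty$, the bound holds for each iteration count separately, with constant one.
It also applies if the iterates are recombined, as in Chebyshev acceleration. The error is then multiplied by $p(\matr{T}_L)$ for a polynomial with $p(1)=1$.

\begin{theorem}\label{th:lower}
Let $\rho(\Phi)\le1$. For every fine sweep and every coarse level of width $n<N$,
\[
  \qu\ge q_*^{\nu}.
\]
Assume in addition that $\limsup_{L}\norm{\matr{T}_L}^{1/L}\le1$, which holds if $\rho(\tilde{\matr{P}}^{-1}\tilde{\matr{N}})\le1$.
Then for every $k\ge1$ and every polynomial $p$ of degree at most $k$ with $p(1)=1$,
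\begin{equation}\label{eq:poly}
  \lim_{L\to\infty}\norm{p(\matr{T}_L)}\ \ge\ q_*^{\nu k},
\end{equation}
both in the Euclidean and in the maximum norm.
\end{theorem}

\begin{proof}
We begin with~\eqref{eq:poly}. The two norms differ by factors polynomial in $L$, which do not affect the argument.
Since $p(\matr{T}_L)$ is a submatrix of $p(\matr{T}_{L+1})$, its norm increases to a limit $\beta\le\infty$.
Suppose that $\beta<\eta<q_*^{\nu k}$.
Then $\eta<1$, the polynomial $p$ is not constant, and $\Omega=\{t\in\C:|p(t)|>\eta\}$ contains $1$ and all large $t$.
For $t\in\overline\Omega$ we have
\[
  (t\matr{I}-\matr{T}_L)^{-1}=p[t,\matr{T}_L]\,\bigl(p(t)\matr{I}-p(\matr{T}_L)\bigr)^{-1},
\]
where $p[t,x]$ is the polynomial $(p(t)-p(x))/(t-x)$. The last inverse exists and has norm at most $1/(\eta-\beta)$.
Hence
\[
  \hat{\matr{Z}}(t)=\Phi^L-(t-1)\,\Gamma_L(t\matr{I}-\matr{T}_L)^{-1}\matr{W}
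\]
is holomorphic near $\overline\Omega$. It equals $\Phi^L$ at $t=1$ and $\matr{Z}(1/t)$ for large $t$.
The set $\partial\Omega$ is compact and independent of $L$, and the norms of $\Phi^L$, $\matr{W}$ and $\matr{T}_L$ grow subexponentially.
Thus $K_L=\max_{\partial\Omega}\lVert\hat{\matr{Z}}\rVert$ satisfies $\limsup_LK_L^{1/L}\le1$.

Let $m$ attain the maximum in~\eqref{eq:qstar}. The function
\[
  \log\bigl|\det\bigl(\matr{V}_1^*\hat{\matr{Z}}(t)\matr{V}_2\bigr)\bigr|+\frac{(m-n)L}{\nu k}\,\log\frac{|p(t)|}{\eta}
\]
is subharmonic in $\Omega$ and at most $m\log K_L$ on $\partial\Omega$.
By Lemma~\ref{lem:zero} it is bounded above near infinity, so that the singularity there is removable.
The maximum principle at $t=1$ and~\eqref{eq:weyl} give
\[
  q_*^{(m-n)L}\le K_L^m\,\eta^{(m-n)L/(\nu k)} .
\]
Taking $L$-th roots and letting $L\to\infty$, we get $q_*^{\nu k}\le\eta$, a contradiction.

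Finally, if $\norm{\matr{T}_L^k}\le Kq^k$ for all $k$ and $L$, then $\norm{\matr{T}_L}$ is bounded.
Now~\eqref{eq:poly} with $p(t)=t^k$ shows $Kq^k\ge q_*^{\nu k}$ for all $k$, and hence $q\ge q_*^\nu$.
\end{proof}

\begin{remark}
For Parareal with fine propagator $\Phi$ and a coarse propagator $\matr{G}$ of rank at most $n$, started with a coarse run, the series~\eqref{eq:Z} is $\matr{Z}(\alpha)=(\matr{G}+\alpha(\Phi-\matr{G}))^L$.
Its minors of order $m$ are divisible by $\alpha^{(m-n)L}$.
Both theorems therefore hold for Parareal, with $\nu=1$ and the same proofs.
\end{remark}

\section{Attaining the bound}\label{sec:upper}

From here on, $\nu=1$ and $1\le n<N$.
If $0<|\varphi_{n+1}|\le|\varphi_1|<1$, then every term in~\eqref{eq:qstar} is at most $|\varphi_1\cdots\varphi_n|^{1/(m-n)}|\varphi_{n+1}|$, and so $q_*<|\varphi_{n+1}|$.
To reach $q_*$, the damping of the slow modes has to be put to use for the fast ones.
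We do this by choosing an inner product in which all, or nearly all, of the damping acts on the complement of the coarse space.

\subsection{Exact local solves}

We need Horn's converse of Weyl's inequalities~\cite{Horn1}.
It states that if $|\varphi_1|\ge\dots\ge|\varphi_N|$ and $s_1\ge\dots\ge s_N>0$ satisfy $|\varphi_1\cdots\varphi_m|\le s_1\cdots s_m$ for all $m$, with equality for $m=N$, then some complex matrix has the eigenvalues $\varphi_j$ and the singular values $s_j$.

\begin{theorem}\label{th:exact}
Let $\matr{P}=\matr{M}$, and let $\Phi$ have distinct eigenvalues with $0<|\varphi_j|<1$.
Then there are a coarse level of width $n$, possibly complex, and a constant $K$ with
\[
  \norm{\matr{T}_L^k}\le Kq_*^k\qquad\text{for all $k$ and $L$.}
\]
The minimum of $\qu$ over all coarse levels of width $n$ is therefore $q_*$.
\end{theorem}

\begin{proof}
Put $s_j=1$ for $j\le n$, $s_j=q_*$ for $n<j<N$, and $s_N=|\varphi_1\cdots\varphi_N|/q_*^{N-n-1}$.
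By~\eqref{eq:qstar}, $s_N\le q_*$ and Horn's conditions hold.
The resulting matrix is similar to $\Phi$, because the eigenvalues are distinct.
So $\C^N$ has an inner product, with norm $|\cdot|$, in which $\Phi$ has the singular values $s_j$.
Let $\Pi$ be the orthogonal projection, in this inner product, onto the $n$ leading right singular vectors, and let $\Pi^\perp=\matr{I}-\Pi$. Then
\begin{equation}\label{eq:energy}
  |\Phi x|^2\le|\Pi x|^2+q_*^2\,|\Pi^\perp x|^2\qquad\text{for all }x\in\C^N .
\end{equation}
Factor $\Pi=\matr{X}\matr{R}$ with $\matr{R}\matr{X}=\matr{I}_n$, and take
\begin{equation}\label{eq:optlevel}
  \tilde{\matr{P}}=\tilde\Gamma=\matr{I}_n,\qquad \tilde{\matr{N}}=\matr{R}\Phi\matr{X},\qquad
  \matr{T}_C^F=\matr{J}\matr{X},\qquad \matr{T}_F^C=\matr{R}\Gamma\matr{M}^{-1}.
\end{equation}

Let $e_l$ be the error on step $l$, and let $x_l=\Gamma e_l$, with $x_0=0$.
The coarse correction is given by $\delta_0=0$ and $\delta_l=\matr{R}\Phi\matr{X}\delta_{l-1}-\matr{R}(x_l-\Phi x_{l-1})$.
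The corrected errors $v_l=x_l+\matr{X}\delta_l$ at the last nodes thus satisfy
\begin{equation}\label{eq:v}
  v_0=0,\qquad \Pi v_l=\Pi\Phi v_{l-1},\qquad \Pi^\perp v_l=\Pi^\perp x_l .
\end{equation}
The fine sweep gives $e_l^+=\matr{M}^{-1}\matr{J}v_{l-1}$ and $x_l^+=\Phi v_{l-1}$.
We now use the usual energy argument for contractive linear systems. By~\eqref{eq:energy} and~\eqref{eq:v},
\[
  |\Pi v_l|^2+|\Pi^\perp x_l^+|^2=|\Phi v_{l-1}|^2\le|\Pi v_{l-1}|^2+q_*^2\,|\Pi^\perp x_{l-1}|^2 .
\]
Summing over $l$ shows that $S=\sum_{l=1}^L|\Pi^\perp x_l|^2$ satisfies $S^+\le q_*^2S$.

It remains to bound $e^+$ by $S$.
The matrix $\Pi\Phi\Pi$ is a contraction.
If it had an eigenvector $x$ with an eigenvalue of modulus one, then $x=\Pi x$ and $|\Pi\Phi x|=|x|\ge|\Phi x|$.
This would give $\Phi x=\Pi\Phi x$, contradicting $\rho(\Phi)<1$.
Hence the norms of the powers of $\Pi\Phi\Pi$ are summable.
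Young's inequality, applied to the recursion $\Pi v_l=(\Pi\Phi\Pi)\Pi v_{l-1}+\Pi\Phi\Pi^\perp x_{l-1}$, yields $\sum_l|v_l|^2\le CS$ with $C$ independent of $L$.
Therefore $\norm{e^+}^2\le C'S$, and the estimate follows.
Minimality is Theorem~\ref{th:lower}.
\end{proof}

\begin{remark}
For $\Phi=\diag(\varphi_1,\varphi_2)$ with $1>\varphi_1>\varphi_2>0$ and $n=1$, an optimal level~\eqref{eq:optlevel} is given by
\[
  \matr{X}=\begin{pmatrix}1\\1\end{pmatrix},\qquad
  \matr{R}=\frac{(\psi-\varphi_2,\ \varphi_1-\psi)}{\varphi_1-\varphi_2},\qquad
  \psi=\frac{\varphi_1+\varphi_2}{1+\varphi_1\varphi_2}.
\]
The nonzero eigenvalue of $\matr{T}(w)$ is $\varphi_1\varphi_2\,w(\psi-w)/(1-\psi w)$, which has modulus $q_*=\varphi_1\varphi_2$ on the whole unit circle.
The coarse propagator $\matr{R}\Phi\matr{X}=\psi$ exceeds $\varphi_1$, so it damps less than either mode.
\end{remark}

\subsection{SDC sweeps}

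We now return to the algorithm of~\cite{BMS1}, with one SDC sweep on each level and a coarse level of the form~\eqref{eq:standard}.
We assume that
\begin{equation}\label{eq:rowsum}
  \text{the last row of $\matr{Q}_\Delta$ sums to one.}
\end{equation}
This holds for implicit Euler sweeps with any $M$.
The next lemma replaces the energy argument above.
In it, vectors are split into two groups of coordinates, $x=(x^c,x^f)$, either of which may be empty, and matrices are split accordingly.

\begin{lemma}\label{lem:sdc}
Assume~\eqref{eq:rowsum}. Let $\varepsilon>0$ and $\gamma_1>\gamma>0$, and let $\matr{B}$ satisfy $\norm{\matr{B}}\le\Lambda$ and
\begin{equation}\label{eq:diss}
  \re x^*\matr{B}x\le-\varepsilon\norm{x^c}^2-\gamma_1\lVert x^f\rVert^2\qquad\text{for all }x .
\end{equation}
Apply PFASST with SDC sweeps to $\matr{A}=\matr{B}$ with $\dt=h$, using the Galerkin level $\matr{R}x=x^c$, $\matr{X}x^c=(x^c,0)$.
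There are $h_0>0$ and $K$, depending only on $\matr{Q},\matr{Q}_\Delta,\Lambda,\varepsilon,\gamma_1,\gamma$, such that
\[
  \norm{\matr{T}_L^k}\le Ke^{-\gamma hk}\qquad\text{for all $0<h\le h_0$ and all $k$, $L$.}
\]
If $x^f$ is empty, the same holds with $K2^{-k}$ on the right.
\end{lemma}

\begin{proof}
Fix $|w|\le1$. All constants below depend only on the listed data, and $h$ is sufficiently small.
For a vector $y$ of $M$ node values, let $\bar y$ be its last value and $\osc y=\norm{y-\matr{1}_M\otimes\bar y}$.
For $\Theta\in\{\matr{Q},\matr{Q}_\Delta\}$, and for $\matr{B}'$ equal to $\matr{B}$ or one of its blocks, the row sum condition gives
\begin{equation}\label{eq:last}
  \overline{(\Theta\otimes\matr{B}')y}=\matr{B}'\bar y+O(\osc y).
\end{equation}

\emph{The coarse solve.}
Let $\matr{G}=\tilde{\matr{P}}-w\tilde{\matr{N}}$.
The equation $\matr{G}y=g$ means $y=w\matr{1}_M\otimes\bar y+h(\matr{Q}_\Delta\otimes\matr{B}_{cc})y+g$. It implies
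\begin{equation}\label{eq:osc}
  \osc y=O(h\norm{y}+\norm{g}),
\end{equation}
and hence $\norm{y}=O(\norm{\bar y}+\norm{g})$.
At the last node, \eqref{eq:last} gives $(1-w)\bar y-h\matr{B}_{cc}\bar y=O(h^2\norm{\bar y}+\norm{g})$.
We multiply by $\bar y^*$ and take real parts.
From $\re(1-w)\ge0$ and~\eqref{eq:diss} we get $\varepsilon h\norm{\bar y}=O(h^2\norm{\bar y}+\norm{g})$.
So $\matr{G}$ is invertible with $\norm{\matr{G}^{-1}}=O(1/h)$, and~\eqref{eq:symbol} applies.

\emph{One iteration.}
Let $\norm{e_0}=1$, $e_k=\matr{T}(w)^ke_0$ and $a_k=\norm{e_k}$.
Let $v_k$ be the result of applying the coarse correction to $e_k$, and put $x_k=\bar v_k$ and $f_k=\lVert x_k^f\rVert$.
Then $v_k^f=e_k^f$, so that $f_k\le a_k$, and
\begin{align}
  \matr{G}v_k^c&=h\bigl((\matr{Q}-\matr{Q}_\Delta)\otimes\matr{B}_{cc}\bigr)e_k^c+h(\matr{Q}\otimes\matr{B}_{cf})e_k^f,\label{eq:cgc}\\
  e_{k+1}&=w\matr{1}_M\otimes x_k+h(\matr{Q}_\Delta\otimes\matr{B})e_{k+1}+h\bigl((\matr{Q}-\matr{Q}_\Delta)\otimes\matr{B}\bigr)v_k .\label{eq:sweep}
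\end{align}
The first equation gives $\norm{v_k}=O(a_k)$. The second then gives
\begin{equation}\label{eq:flat}
  e_{k+1}=w\matr{1}_M\otimes x_k+O(ha_k),\qquad a_{k+1}=O(a_k).
\end{equation}
Let $k\ge1$. By~\eqref{eq:flat}, and by~\eqref{eq:osc} applied to~\eqref{eq:cgc}, both $\osc e_k$ and $\osc v_k$ are $O(ha_{k-1})$.
We evaluate~\eqref{eq:cgc} and the $f$-part of~\eqref{eq:sweep} at the last node, using~\eqref{eq:last} and~\eqref{eq:flat}:
\begin{align}
  (1-w)x_k^c&=h(\matr{B}x_k)^c+O(h^2a_{k-1}),\label{eq:xc}\\
  x_{k+1}^f&=w\bigl(x_k^f+h(\matr{B}x_k)^f\bigr)+O(h^2a_{k-1}).\label{eq:xf}
\end{align}
Multiply~\eqref{eq:xc} by $(x_k^c)^*$ and take real parts.
As for the coarse solve, this gives $\norm{x_k^c}=O(f_k+ha_{k-1})$.
Since $\norm{x_k}=O(a_{k-1})$, it also gives the first of the inequalities
\begin{align*}
  0&\le2h\re\,(x_k^c)^*(\matr{B}x_k)^c+O(h^2a_{k-1}^2),\\
  f_{k+1}^2&\le f_k^2+2h\re\,(x_k^f)^*(\matr{B}x_k)^f+O(h^2a_{k-1}^2).
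\end{align*}
The second follows from~\eqref{eq:xf}. We add them and use~\eqref{eq:diss}.
Together with~\eqref{eq:flat}, we obtain a constant $C\ge1$ such that $a_1\le C$ and, for $k\ge1$,
\begin{equation}\label{eq:rec}
  a_{k+1}\le C(f_k+ha_{k-1}),\qquad f_{k+1}^2\le(1-2\gamma_1h)f_k^2+Ch^2a_{k-1}^2 .
\end{equation}

\emph{Induction.}
Let $q=e^{-\gamma h}$, with $h$ so small that $q\ge1/2$, $2\gamma_1h\le1$, $8Ch\le1$ and $32C^3h\le\gamma_1-\gamma$.
We claim that $f_k\le2Cq^k$ and $a_k\le8C^2q^k$.
This holds for $k=0,1$. If it holds up to $k\ge1$, then~\eqref{eq:rec} yields
\begin{align*}
  a_{k+1}&\le(4C^2+32C^3h)\,q^{k+1}\le8C^2q^{k+1},\\
  f_{k+1}^2&\le4C^2q^{2k}(1-2\gamma_1h+64C^3h^2)\le4C^2q^{2k}(1-2\gamma h)\le4C^2q^{2k+2}.
\end{align*}
If $x^f$ is empty, then $f_k=0$ and the induction for $a_k$ works with $q=1/2$.
In both cases $\norm{\matr{T}(w)^k}\le8C^2q^k$, and~\eqref{eq:symbol} completes the proof.
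\end{proof}

If $\matr{A}=\matr{V}\matr{B}\matr{V}^{-1}$, we take for $\matr{X}$ the $c$-columns of $\matr{V}$ and for $\matr{R}$ the $c$-rows of $\matr{V}^{-1}$.
This is a Galerkin level for $\matr{A}$, and its iteration matrix is similar to that of the lemma by $\matr{I}_{LM}\otimes\matr{V}$.
The estimates then hold with the additional factor $\norm{\matr{V}}\norm{\matr{V}^{-1}}$.

To find $\matr{B}$ we use the Schur--Horn theorem~\cite{Horn2}.
It states that if two nondecreasing real sequences satisfy $b_1+\dots+b_m\le\kappa_1+\dots+\kappa_m$ for all $m$, with equality for $m=N$, then some real symmetric matrix has the eigenvalues $b_j$ and the diagonal entries $\kappa_j$.

\begin{theorem}\label{th:sdc}
Let $\matr{A}$ have distinct eigenvalues $\lambda_j$ with decay rates $\kappa_j=-\re\lambda_j$, where $0<\kappa_1\le\dots\le\kappa_N$. Put
\[
  \gamma_*=\min_{n<m\le N}\frac{\kappa_1+\dots+\kappa_m}{m-n}\ >\ \kappa_{n+1}.
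\]
As $\dt\to0$, every coarse level of width $n$ has $\qu\ge\exp(-\gamma_*\dt-O(\dt^2))$, where the constant depends only on $\matr{A}$ and $M$.
Conversely, consider SDC sweeps with~\eqref{eq:rowsum}, and let $0<\gamma<\gamma_*$.
Then there are a Galerkin level of width $n$, with possibly complex $\matr{X}$ and $\matr{R}$ independent of $\dt$, and constants $K$ and $h_0>0$ such that
\[
  \norm{\matr{T}_L^k}\le Ke^{-\gamma\dt\,k}\qquad\text{for all $0<\dt\le h_0$ and all $k$, $L$.}
\]
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{th:lower} and $|r(\dt\lambda_j)|=\exp(-\kappa_j\dt+O(\dt^2))$.

For the converse, choose $\gamma<\gamma_1<\gamma_*$ and $0<\varepsilon\le\min\{\kappa_1,\gamma_1,(\gamma_*-\gamma_1)/n\}$.
For $m\le n$ we have $m\varepsilon\le\kappa_1+\dots+\kappa_m$, and for $m>n$ we have
\[
  n\varepsilon+(m-n)\gamma_1\le(m-n)\gamma_*\le\kappa_1+\dots+\kappa_m .
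\]
Set $b_j=\varepsilon$ for $j\le n$ and $b_j=\gamma_1$ for $n<j<N$, and choose $b_N\ge\gamma_1$ so that $\sum b_j=\sum\kappa_j$.
Let $\matr{H}$ be the symmetric matrix given by the Schur--Horn theorem.
The upper triangular matrix with diagonal entries $\lambda_j$ and entries $-2\matr{H}_{ij}$ above the diagonal is similar to $\matr{A}$ and has Hermitian part $-\matr{H}$.
In an orthonormal eigenbasis of $\matr{H}$ it becomes a matrix $\matr{B}$ that satisfies~\eqref{eq:diss} with $n$ coordinates in $x^c$.
Lemma~\ref{lem:sdc} gives the claim.
\end{proof}

\begin{remark}
For the model spectrum $\kappa_j=j^{2/d}$ of a diffusion operator in $d$ dimensions and $N\ge(1+d/2)n$, the minimum is taken at $m\sim(1+d/2)n$ as $n\to\infty$.
The gain $\gamma_*/\kappa_{n+1}$ over the spectral coarse space then tends to $(1+d/2)^{2/d}$.
This is $9/4$ for $d=1$ and $2$ for $d=2$.
\end{remark}

\section{Model problems}\label{sec:models}

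We consider the two periodic problems of~\cite{BMS1}, with even $N$, $n=N/2$ and $\nu=1$.
Taking $m=N$ in~\eqref{eq:qstar}, Theorem~\ref{th:lower} gives
\begin{equation}\label{eq:det}
  \qu\ge|\det\Phi|^{2/N}.
\end{equation}

\subsection{Diffusion problem}

Discretize $u_t=u_{xx}$ by $(\dt\matr{A}u)_j=\mu(u_{j-1}-2u_j+u_{j+1})$, with $\mu=\dt/\Delta x^2$ and indices modulo $N$.
The matrix $\dt\matr{A}$ has a real orthonormal eigenbasis with eigenvalues $-\mu\kappa_j$, where
\[
  \kappa_j=2-2\cos\theta_j,\qquad \theta_j=\frac{2\pi}{N}\Bigl\lfloor\frac j2\Bigr\rfloor,\qquad \theta_{N+1-j}=\pi-\theta_j,\qquad 1\le j\le N .
\]
Theorem~\ref{th:sdc} does not apply, since there are double eigenvalues and $\kappa_1=0$, and its constants could depend on $N$.
We therefore give an explicit construction.
For comparison, call $\matr{R}$ \emph{circulant} if it turns a shift by two fine grid points into a shift by one coarse grid point.
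This includes injection, full weighting and all CI-restrictions of~\cite{BMS1}.

\begin{theorem}\label{th:heat}
For the periodic diffusion problem the following statements hold.
\begin{enumerate}
\item[(a)] Every fine sweep and every coarse level of width $N/2$ have $\qu\ge\exp(-4\mu-O(\mu^{2M}))$ as $\mu\to0$, with a constant depending only on $M$.
If $M$ is odd, then $\qu\ge e^{-4\mu}$ for all $\mu>0$.
\item[(b)] If $4$ divides $N$, then SDC sweeps and a level~\eqref{eq:standard} with circulant $\matr{R}$ have
$\qu\ge|r(-2\mu)|=\exp(-2\mu+O(\mu^{2M}))$.
\item[(c)] Consider SDC sweeps with~\eqref{eq:rowsum}, and let $0<\eta<1$.
There are $K$ and $\mu_0>0$, depending only on $\eta$, $M$ and $\matr{Q}_\Delta$, with the following property.
For every even $N\ge16\pi/\eta$ there is a real Galerkin level of width $N/2$, with $\matr{X}$ and $\matr{R}$ independent of $\mu$ and of norm at most $9/\sqrt\eta$, such that
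\[
  \norm{\matr{T}_L^k}\le Ke^{-(4-\eta)\mu k}\qquad\text{for all $0<\mu\le\mu_0$ and all $k$, $L$.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $\sum_j\kappa_j=2N$ and $0\le\kappa_j\le4$, the first claim follows from~\eqref{eq:det}.
Write $r=p_1/p_2$ with $p_2(0)=1$, so that $p_2>0$ on the negative axis.
The classical remainder formula
\[
  p_2(z)e^z-p_1(z)=\frac{(-1)^Mz^{2M}}{(2M-1)!}\int_0^1e^{sz}s^M(1-s)^{M-1}\,ds
\]
shows that $r(z)\ge e^z$ for $z\le0$ if $M$ is odd. This gives the second claim.

(b) The vectors with $u_{j+2}=-u_j$ form a two-dimensional eigenspace of $\dt\matr{A}$ with eigenvalue $-2\mu$.
A circulant $\matr{R}$ maps it into the one-dimensional space of alternating coarse vectors, so it contains some $u\ne0$ with $\matr{R}u=0$.
The space $\C^{LM}\otimes u$ is invariant under $\matr{T}_L$, and the coarse correction is the identity on it.
There $\matr{T}_L$ acts as the iteration for a scalar problem with width $0$, for which $q_*=|r(-2\mu)|$.
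Theorem~\ref{th:lower} applies.

(c) We pair each low frequency with a slightly displaced harmonic, which keeps the two eigenvalues apart.
Since $2\pi/N\le\eta/8$, there is an even integer $d$ with $\vartheta=\pi d/N\in[\eta/8,\eta/4]$.
Put $\varepsilon=1-\cos(\eta/8)\le\eta/4$, $\gamma_1=4-3\eta/4$ and $\gamma=4-\eta$.
We divide the eigenvectors into three groups.

\emph{Pairs.} For $d<j\le n-d$, pair $j$ with $j'=N+1-j-d$. The partners run through $n<j'\le N-2d$.
We have $\vartheta\le\theta_j\le\pi/2-\vartheta$ and $\theta_{j'}=\pi-\theta_j-\vartheta$.
Hence $a=\kappa_j$ and $b=\kappa_{j'}=2+2\cos(\theta_j+\vartheta)$ satisfy
\[
  a\ge2\varepsilon,\qquad a+b\ge4-2\vartheta,\qquad b-a\ge2\sin\vartheta .
\]
On the span of the two eigenvectors we use the change of basis
\[
  \matr{V}_j=\begin{pmatrix}c&s\\s&c\end{pmatrix},\qquad
  c=\sqrt{\frac{b-\varepsilon}{b-a}},\qquad s=\sqrt{\frac{a-\varepsilon}{b-a}} .
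\]
As $c^2-s^2=1$, we find
\[
  \matr{B}=-\matr{V}_j^{-1}\begin{pmatrix}a&0\\0&b\end{pmatrix}\matr{V}_j
  =\begin{pmatrix}-\varepsilon&g\\-g&-(a+b-\varepsilon)\end{pmatrix},\qquad g=\sqrt{(a-\varepsilon)(b-\varepsilon)} .
\]
Here $a+b-\varepsilon\ge\gamma_1$ and $\norm{\matr{B}}\le12$.
With the first coordinate as $x^c$, Lemma~\ref{lem:sdc} applies with $h=\mu$.
Moreover, $\norm{\matr{V}_j}=\lVert\matr{V}_j^{-1}\rVert=c+s\le2\sqrt{2/\sin\vartheta}\le9/\sqrt\eta$.

\emph{Unpaired high modes.} For $j>N-2d$ we have $\kappa_j\ge2+2\cos2\vartheta\ge4-4\vartheta^2\ge\gamma_1$.
These modes get no coarse unknown, and the lemma applies with $\matr{B}=-\kappa_j$, $h=\mu$ and empty $x^c$.

\emph{Unpaired low modes.} Each of the remaining indices $j\le n$ gets a coarse unknown of its own.
If $\kappa_j>0$, the lemma with $\matr{B}=-1$, $h=\mu\kappa_j\le2\mu$ and empty $x^f$ gives the bound $K2^{-k}$, which is at most $Ke^{-\gamma\mu k}$ for small $\mu$.
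For $\kappa_1=0$ the coarse solve is exact and the iteration matrix vanishes.

Each $j\le n$ has contributed exactly one coarse unknown, so the width is $N/2$.
In the new basis, $\matr{T}_L$ is the direct sum of the iteration matrices of these blocks.
The constants of the lemma and the condition number of the basis depend only on $\eta$, $M$ and $\matr{Q}_\Delta$. This proves the estimate.
\end{proof}

For small $\mu$ and $N$ divisible by $4$, raising the order of circulant transfer operators thus cannot give more than half of the best rate.
The operators in~(c) consist of a real Fourier transform and blocks of order two, and their coarse operator is diagonal.

\subsection{Advection problem}

For $u_t+u_x=0$ we use the third-order upwind-biased stencil
\[
  (\dt\matr{A}u)_j=-\frac\mu6\,(2u_{j+1}+3u_j-6u_{j-1}+u_{j-2}),\qquad \mu=\dt/\Delta x,\quad N\ge4 .
\]
The eigenvalues have real parts $-\mu(1-\cos\theta)^2/3\le0$, and the trace is $-\mu N/2$.
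By~\eqref{eq:det}, every fine sweep and every coarse level of width $N/2$ satisfy
\[
  \qu\ge\exp\bigl(-\mu-O(\mu^{2M})\bigr)\qquad\text{as }\mu\to0 .
\]
At the CFL number $\mu=1/16$ used in~\cite{BMS1}, the leading term is $e^{-1/16}\approx0.94$.
For centered differences the trace vanishes and $\qu\ge1-O(\mu^{2M})$.
In both cases the rate is limited by the numerical dissipation of the fine discretization, however accurate the coarse level is.

\section{Conclusion and Outlook}\label{sec:outro}

For linear autonomous problems with $\rho(\Phi)\le1$, we have shown that the width of a fixed coarse level limits the uniform convergence factor of PFASST to $q_*$ per fine sweep.
Under the spectral assumptions of Theorems~\ref{th:exact} and~\ref{th:sdc}, this limit is attained with exact local solves, and to first order in $\dt$ with implicit Euler sweeps.
For the periodic diffusion problem on fine meshes with small $\mu$, it can be approached with mesh-independent constants, which doubles the rate of the spectral coarse space.
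Three topics remain for further study.

\paragraph{Local transfer operators.}
Our constructions use eigenvectors of the spatial operator.
Theorem~\ref{th:heat}(b) rules out stencils that repeat after two grid points if $4$ divides $N$.
We do not know whether sparse stencils with a longer period can come close to the rate $4\mu$.

\paragraph{Other sweeps and large steps.}
The lower bound holds for all $\dt$ and all $\matr{Q}_\Delta$.
For inexact sweeps we proved sharpness only as $\dt\to0$ and under~\eqref{eq:rowsum}, which LU-based sweeps do not satisfy in general.
For large steps the optimum will also depend on the error of the sweep itself.

\paragraph{Varying coarse levels.}
The lower bound needs the coarse level to be the same in every iteration.
If $\Phi$ is diagonalizable and $\matr{P}=\matr{M}$, then~\eqref{eq:v} shows that cycling through spectral coarse spaces of dimension at most $n$ removes the whole error in $\lceil N/n\rceil$ iterations, for every $L$.
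Changing the coarse space between iterations is therefore a way past $q_*$, and it would be useful to know how to do this with cheap transfer operators.

\end{document}
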